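# Extremal Degree and Density of Minimally Robust Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies networks that are $(r,s)$-robust but lose this property when any one link is deleted. A minimally $k$-connected graph has a node of degree $k$ and at most $kn$ links, and we determine how far robustness departs from these facts. All graphs are undirected, $r\ge2$ and $s\ge1$ are fixed, and the number of nodes $n$ is large. We prove that the largest possible minimum degree of a minimally $(r,s)$-robust graph is $\Theta(n/\log n)$. We also prove that the fewest links such a graph can lack is of order $n^{1+1/(r-1)}$, up to a factor $O(\log n)$. Hence, for $r\ge3$, it can contain almost every possible link. For $r=s=F+1$, the results describe networks in which local filtering tolerates $F$ malicious nodes and every link is needed for this guarantee.

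## I. INTRODUCTION

A network that must withstand compromised nodes pays for its resilience in communication links. When resilience is measured by connectivity, the cost is well understood. Suppose links are removed from a $k$-connected graph for as long as it remains $k$-connected. The final graph has a node of degree $k$, by a theorem of Halin [3], and at most $kn$ links, by a theorem of Mader [4].

Algorithms that use only local information depend on a different property. Zhang and Sundaram [2] introduced $r$-robustness, and LeBlanc, Zhang, Sundaram and Koutsoukos [1] refined it to $(r,s)$-robustness. The latter authors proved that the filtering protocol ARC-P tolerates $F$ malicious nodes exactly on the $(F+1,F+1)$-robust networks. They proposed robustness as the counterpart of connectivity for local algorithms. They also showed that it survives the addition of a node with $r+s-1$ links. Networks grown in this way from a fixed seed can always be pruned to linearly many links and bounded minimum degree.

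Later work on the cost of robustness has looked for the sparsest examples. The closest to ours is that of Lee and Panagou [5], [6], who find the fewest links in graphs of maximum robustness. For the related graphs with no matching cut, the fewest links were found by Farley and Proskurowski (see [7]). These results concern a designer who may choose any links. They do not say what can remain after a given network is pruned.

In this paper we find the counterparts of the theorems of Halin and Mader, for undirected graphs and fixed $r\ge2$, $s\ge1$.

- The largest minimum degree of a minimally $(r,s)$-robust graph is $\Theta(n/\log n)$.
- The least number of nonadjacent pairs in such a graph lies between $\Omega(n^{1+1/(r-1)})$ and $O(n^{1+1/(r-1)}\log n)$.

We know of no published estimate of either quantity. Our constructions encode truth values by dense subgraphs that a cut cannot separate. This idea is familiar from hardness proofs for matching cuts and for robustness [8], [9]. Our counting arguments use the standard method of bounded search trees [10]. The main new difficulty concerns the minimum degree: every auxiliary node of the construction must itself have many indispensable links.

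Section II formulates the problem. Section III constructs the two families of networks. Section IV proves the matching bounds and applies them to consensus, and Section V gives some discussion.

## II. PROBLEM FORMULATION

Let $G$ be a simple undirected graph with node set $V$, where $|V|=n$. Fix $r\ge2$ and $s\ge1$, and put
$$F=r-1,\qquad f=s-1.$$
Note that $2F\ge r$. Implied constants depend only on $r$ and $s$, and $n$ is sufficiently large. For $\sigma\in\{0,1\}$, write $\bar\sigma=1-\sigma$.

### A. Robustness

For $S\subseteq V$, let $X(S)$ be the set of nodes of $S$ with at least $r$ neighbors outside $S$.

**Definition 1 (Split).** A *split* is a pair of disjoint sets $S_0,S_1\subseteq V$ such that $X(S_\sigma)\ne S_\sigma$ for both $\sigma$, and $|X(S_0)|+|X(S_1)|\le f$. The nodes of $X(S_0)\cup X(S_1)$ are *exposed*, and the other nodes of $S_0\cup S_1$ are *sheltered*. A graph is *$(r,s)$-robust*, or simply *robust*, if it has no split.

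This restates the definition in [1]. The case $s=1$ is $r$-robustness. A split need not cover $V$.

We say that $S$ *owns* a clique $K$ if $|K\setminus S|\le F$. Two disjoint sets cannot both own a clique with more than $2F$ nodes.

**Lemma 1.** In a split, if a sheltered node of $S_\sigma$ has more than $F+f$ neighbors in a clique $K$, then $S_\sigma$ owns $K$.

*Proof.* More than $f$ of these neighbors lie in $S_\sigma$, so one of them is sheltered. It is adjacent to all of $K\setminus S_\sigma$. ∎

### B. Critical Links

**Definition 2 (Minimal robustness).** An edge $e$ of a robust graph $G$ is *critical* if $G-e$ is not robust. The graph is *minimally robust* if all its edges are critical.

A split remains a split when edges are deleted. Therefore every robust spanning subgraph of $G$ contains all critical edges of $G$. It will suffice to construct robust graphs with many critical edges and then pass to any minimally robust spanning subgraph.

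## III. NETWORK TOPOLOGIES WITH MANY CRITICAL LINKS

### A. Many Critical Links at Every Node

The idea is as follows. A would-be split spells out a word of $O(\log n)$ bits through the cliques that it owns. The word drives two decision trees, whose active nodes are forced out of the split. One tree removes $F$ neighbors of some node, and the other removes one more. That node is all that prevents a split, so its edges to the removed nodes are critical. The trees exchange roles cyclically, so that the edges of each tree are tested by another.

Let $k$ be large. Let $D=2^\ell$ be the largest power of two with $20kD\le2^k$.

**Words and cliques.** A *word* is a tuple $z=(a_0,a_1,y_0,y_1)$. Here $a_p\in\mathbb Z_4$ is written as two binary digits, and $y_p\in\{0,1\}^k$. A *literal* $\lambda$ asserts the value of one bit of $z$, and $\bar\lambda$ is its negation.

The *core nodes* are partitioned into cliques $Q_0$, $Q_1$, and one clique $C_\lambda$ for each literal. Write $C^0_\lambda=C_\lambda$ and $C^1_\lambda=C_{\bar\lambda}$. A word assigns every clique to a *side*:

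- $Q_\sigma$ is on side $\sigma$;
- $C^\sigma_\lambda$ is on side $\sigma$ if $\lambda$ is true, and on side $\bar\sigma$ otherwise.

The remaining nodes come in *units* of $F$ pairwise nonadjacent nodes. To *join* two sets is to add all edges between them. Each unit is joined to its *base*, a set of at least $D$ core nodes within one clique. The unit *belongs* to that clique, as do the clique's own nodes, and it shares that clique's side.

**Rings.** A *family* is a triple $(p,a,\lambda)$ with $p\in\{0,1\}$ and $a\in\mathbb Z_4$. The literal $\lambda$ is either a literal on $y_p$ or one of the two literals that together assert $a_p=a$. For each family and each $\sigma$, create a *cell* $H^\sigma(p,a,\lambda)$ of $D$ new nodes in $C^\sigma_\lambda$. The cells make up the cliques $C_\lambda$.

The family has one *ring* for each $w\in\{0,1\}^\ell$ such that $\lambda$ is consistent with $y_p$ beginning with $w$. There are at least $D/2$ such strings. A ring consists of four units $U^0,U^1,J^0,J^1$, with each $U$ joined to each $J$. The base of $U^\sigma$ is $H^\sigma(p,a,\lambda)$. The unit $J^\sigma$ belongs to $Q_\sigma$ and is the output of a gate defined below.

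A unit or node belonging to $Q_\sigma$ *taps* a literal $\lambda$ as follows. Choose a previously untapped ring with literal $\lambda$. Delete the edges between $U^{\bar\sigma}$ and $J^\sigma$, and join $U^{\bar\sigma}$ to the tapping unit or node. The tapped unit $U^{\bar\sigma}$ is on side $\bar\sigma$ exactly when $\lambda$ is true.

Each literal will be tapped $O(1)$ times. Thus every $U^\sigma$ is joined to its base, to $J^\sigma$, and to one unit or node belonging to $Q_{\bar\sigma}$, which we call its *partner*.

**Gates and circuits.** A *gate* on side $\sigma$ consists of three units belonging to $Q_\sigma$: two *inputs*, and an *output* joined to both. It has two distinct *arguments*, each a literal or an earlier gate.

- If an argument is a gate, its output is joined to both inputs.
- If an argument is a literal, each input taps it.

Under a word, a literal is *active* if it is true, and a gate is active if both its arguments are. For each $(\sigma,p,a)$, build a *circuit* of the following gates on side $\sigma$.

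1. The *root*, whose arguments are the two literals asserting $a_p=a$.
2. The *start*, whose arguments are the root and the literal $a_{\bar p}\equiv a+\sigma\pmod2$.
3. For each literal $\lambda$ on $y_p$, a *reader*, whose arguments are the start and $\lambda$.
4. For each string $w=w_1\cdots w_j$ with $1\le j\le k$, a gate $g(w)$. Its arguments are $g(w_1\cdots w_{j-1})$ and the reader of "bit $j$ of $y_p$ is $w_j$". Here $g$ of the empty string is the start. The gates with $j=k$ are *leaves*.
5. For the ring $w$ of each family $(p,a,\lambda)$, a *trigger* whose output is that ring's $J^\sigma$. Its arguments are $g(w)$ and the reader of $\lambda$. If $\lambda$ is a literal on $a_p$, the start replaces the reader.

The circuit *runs* if its start is active. Divide its gates into $3k+4$ *layers*: the root, the start, the readers of each bit, the gates $g(w)$ of each length, and the triggers whose literals concern each of the $k+2$ bits of $(a_p,y_p)$. If the circuit runs, exactly one gate in each layer is active. Otherwise only its root can be active.

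**Bases of gates.** Let $Q_\sigma$ be the disjoint union of eight sets $P(\sigma,p,a)$, each of size $(9k+11)D$. Within a layer, the first inputs share a base, the second inputs share a base, and the outputs share a base.

In circuit $(\sigma,p,a)$, the outputs of the triggers for the parity bit of $a_p$ have base $P(\sigma,p,a+1)$. The other $9k+11$ bases have size $D$ and partition $P(\sigma,p,a)$.

The *territory* of this circuit is the union of $P(\sigma,p,a)$, $P(\sigma,p,a+1)$ and all cells $H^\sigma(p,a,\lambda)$.

**Pointers.** Define a permutation $E$ of the circuits by
$$E(\sigma,0,a)=(\sigma,1,a-\sigma),\qquad E(\sigma,1,a)=(\sigma,0,a+\sigma+2).$$
Then $E^2(\sigma,p,a)=(\sigma,p,a+2)$.

Under any word, exactly two circuits run. They are $(\rho,0,a_0)$ and $(\rho,1,a_1)$, where $\rho$ is the parity of $a_0-a_1$. Since $a_0-a_1\in\{\rho,\rho+2\}$, they are $T$ and $E(T)$ for a unique circuit $T$, which we call *tested*. Every circuit is tested under some choice of $(a_0,a_1)$.

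Partition the territory of each circuit $T$ into *targets*. For each bit of $y_p$, match the nodes of its two cells, and make each matched pair a target. Every other node is a target by itself. There are $(19k+24)D\le2^k$ targets. When $T$ runs, each target has exactly one node on the side of $T$.

Map the leaves of $E(T)$ onto the targets of $T$, so that each target consisting of cell nodes receives exactly one leaf. Choose one node in the output of each leaf, called its *pointer*, and join it to the leaf's target.

**Decoys.** Let $\mu_0$ be the literal $a_0\in\{2,3\}$, and let $\mu_1$ be its negation. Choose $f$ nodes of $P(0,0,1)$ and $f$ nodes of $P(1,0,3)$ as the *decoys* of sides 0 and 1, respectively. Each decoy of side $\sigma$ taps $\mu_\sigma$ twice. By the choice of these two sets,
$$\text{if a decoy of side }\sigma\text{ lies in the territory of a running circuit, then }\mu_\sigma\text{ is false.}\tag{1}$$

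This completes the graph $G_k$. It has $n=\Theta(2^k)=\Theta(kD)$ nodes.

**Lemma 2.** For large $k$, the graph $G_k$ is robust.

*Proof.* Suppose that $(S_0,S_1)$ is a split. By Lemma 1,
$$\text{every sheltered node of }S_\sigma\text{ belongs to a clique owned by }S_\sigma.\tag{2}$$

Call a node *irregular* if it is exposed, or if it belongs to a clique owned by some $S_\sigma$ but lies outside $S_\sigma$. A node of the second kind has at least $D-F$ neighbors in $S_\sigma$. At most $(F+f)n$ edges leave $S_\sigma$, so there are $O(n/D)=O(k)$ irregular nodes.

The rings are disjoint and $D/k\to\infty$. Hence every family has a *good* ring, meaning an untapped ring with no irregular node. A node of a good ring lies in $S_\sigma$ exactly when $S_\sigma$ owns its clique, and it is then sheltered.

*Step 1: ownership is given by a word.* Suppose that a set of the split owns $C_\lambda$. It contains the unit $U^0$ of a good ring with literal $\lambda$. Since $2F\ge r$, it meets $J^0$ or $J^1$, and so owns $Q_0$ or $Q_1$. Each set owns some clique by (2). After renaming, we may therefore assume that $S_\sigma$ owns $Q_\sigma$.

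In a good ring, $J^\sigma$ is now sheltered in $S_\sigma$, so $S_\sigma$ meets $U^0$ or $U^1$. Thus each set owns exactly one of $C_\lambda$ and $C_{\bar\lambda}$. It follows that, for some word $z$, the set $S_\sigma$ owns exactly the cliques on side $\sigma$.

*Step 2: every core node $v$ on side $\sigma$ lies in $S_\sigma$.* It suffices to find a sheltered neighbor of $v$ in $S_\sigma$ that has $F$ other neighbors outside $S_\sigma$.

If $v$ lies in a cell, use the unit based on that cell in a good ring. It is joined to $J^{\bar\sigma}\subseteq S_{\bar\sigma}$. If $v\in P(\sigma,p,a+1)$, use $J^\sigma$ in a good ring of the family $(p,a,\lambda)$, where $\lambda$ is the parity literal. One of that ring's units $U^0,U^1$ lies in $S_{\bar\sigma}$.

*Step 3: the decoys account for all exposed nodes.* Let $\mu_\tau$ be true. Each decoy of side $\tau$ lies in $S_\tau$, and its two tapped units are on side $\bar\tau$. So either the decoy is exposed, or a node of these units lies in $S_\tau$ and is exposed by (2).

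This gives $f$ distinct exposed nodes. Consequently, every exposed node lies in $S_\tau$, and is a decoy of side $\tau$ or lies in a unit $U^{\bar\tau}$ tapped by such a decoy.

*Step 4: one more node is exposed.* Let $T$ be the tested circuit, on side $\rho$. We claim that all units of active gates on side $\rho$ are disjoint from $S_\rho$.

The units that these gates tap are on side $\bar\rho$ and contain no exposed node, so they avoid $S_\rho$ by (2). Now proceed through the active gates in order, taking inputs before outputs. Each node considered has $2F\ge r$ neighbors outside $S_\rho$. It is not exposed, by Step 3, so it is not in $S_\rho$. This proves the claim.

If the trigger with output $J^\rho$ is active, then $U^\rho$ also avoids $S_\rho$. Indeed, its partner avoids $S_\rho$ by (2) and Step 3, so each of its nodes has at least $F+1$ neighbors outside $S_\rho$. Step 3 allows no exposed node in $U^\rho\cap S_\rho$.

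Let $v$ be the node on side $\rho$ in the target of the active leaf of $E(T)$. Since $T$ runs, $v$ lies in the base of a unit of an active gate of $T$, or in the base of a unit $U^\rho$ with an active trigger. That unit and the leaf's pointer give $v$ at least $F+1$ neighbors outside $S_\rho$. By Step 2, $v$ is exposed. This contradicts Step 3 and (1). ∎

**Lemma 3.** Every edge between a unit of $G_k$ and its base is critical. Hence every node is incident with at least $D/2$ critical edges.

*Proof.* Fix a word, and let $T$ be the tested circuit, on side $\rho$. Let $O$ consist of the units of all active gates, together with each $U^\sigma$ whose $J^\sigma$ is the output of an active trigger. Let $S_\sigma$ consist of the nodes on side $\sigma$ that are not in $O$. The set $O$ contains no core node, and no unit of a ring whose literal is false.

For each node of $S_0\cup S_1$, we count its neighbors outside its own set. A unit outside $O$ lies in the same set as its base, and there are three kinds of such units.

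- *An input of an inactive gate.* The gate's output is in the same set. So is the unit supplying any inactive argument. At most one argument is active, so the count is at most $F$.
- *An output of an inactive gate.* Its inputs, and the inputs of all gates that use it, are in the same set. If it is $J^\sigma$, then one of $U^0,U^1$ is in $S_\sigma$, namely $U^\sigma$ if the literal is true and $U^{\bar\sigma}$ if it is false. If it is a leaf output, its target has at most one node on the other side. The count is at most $F$.
- *A unit $U^\sigma$.* It lies in the same set as $J^\sigma$ if its literal is true, and in the same set as its partner otherwise. The count is at most $F$.

A core node can receive contributions from units in $O$ whose bases contain it, from tapped units, and from pointers. We take these in turn.

Only the four circuits $(\sigma,p,a_p)$ have active gates, and their territories are disjoint. Each has at most one active gate per layer, and each cell is the base of at most one unit in $O$. Hence the bases of the units in $O$ are pairwise disjoint. Call a core node *loaded* if it lies in one of them. This contributes exactly $F$.

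Tapped units contribute only at the $f$ decoys whose literal $\mu_\sigma$ is true.

A pointer contributes only in the following cases.

- The node lies in a cell whose literal is false. It is then unloaded and has just one pointer.
- The pointer is that of the active leaf of $T$. Its target lies in the territory of $E^{-1}(T)=E^2(E(T))$, which is disjoint from the four territories above. The node is unloaded, and pointers contribute one.
- The pointer is that of the active leaf of $E(T)$, and the node is the member $v$ of its target on side $\rho$. This node is loaded. By (1), its count is exactly $F+1$.

Thus $X(S_0)\cup X(S_1)$ consists of $f$ decoys and $v$. Deleting any edge between $v$ and the unit loading it turns $(S_0,S_1)$ into a split.

Now take any unit and any node $v$ of its base. The unit is either in a circuit $T=(\sigma,p,a)$ or is a $U^\sigma$ whose trigger is in such a circuit. Choose $(a_0,a_1)$ so that $T$ is tested. Choose $y_p$ so that the unit lies in $O$, which also places $v$ on side $\sigma$. Finally, choose $y_{\bar p}$ so that the active leaf of $E(T)$ points to $v$. The preceding paragraph shows that all edges between this unit and $v$ are critical.

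Every base has at least $D$ nodes. Every cell, and every set $P(\sigma,p,a)$, is the base of at least $D/2$ units. The second assertion follows. ∎

### B. Nearly Complete Networks

The second construction is simpler, because its auxiliary nodes need not be tested.

**Lemma 4.** Let $r\ge3$. For every large $n$, some robust graph on $n$ nodes contains a clique on $n-O(n^{1/F}\log n)$ nodes whose edges are all critical.

*Proof.* *(Construction)* Start with a clique $K=\{0,\dots,N-1\}$, where $2\le N\le n$ is chosen below. Let $m$ be the least power of two with $m^F\ge n$. Write each $x\in K$ as $F$ digits $x_1,\dots,x_F$ in base $m$, and let $x_0$ be their bitwise exclusive-or. Distinct nodes agree in at most $F-1$ of these $F+1$ digits.

For each of the $\lceil\log_2n\rceil$ binary positions $j$ and each digit value $\gamma$, add *selector* nodes $\alpha(j,i,\gamma)$ for $0\le i\le F$, and $\beta(j,i,\gamma)$ for $1\le i\le F$.

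- If bit $j$ of $x$ is 0, join $x$ to the $r$ selectors $\alpha(j,i,x_i)$.
- If it is 1, join $x$ to the $F$ selectors $\beta(j,i,x_i)$.

A *request* is a triple $(j,u,v)$ with $u,v\in K$, where bit $j$ is 0 in $u$ and 1 in $v$. It *selects* the selectors of position $j$ adjacent to $u$ or $v$. Then $u$ has $r$ selected neighbors, $v$ has $F$, and every other node of $K$ has at most $F-1$. Every pair of nodes of $K$ occurs in some request.

There is a conjunctive formula $\Phi$ of size $O(m\log n)$, with at most three literals per clause and a variable for each selector, that has the following property. The sets of selectors made true by its satisfying assignments are exactly the sets selected by requests. To obtain it, build a Boolean circuit on the bits of $(j,u,v)$. Checking validity and decoding $j$ take $(\log n)^{O(1)}$ gates. The indicators of $u_i=\gamma$ and $v_i=\gamma$ take $O(m)$ gates. Each selector is a conjunction of two indicators. Convert the circuit to clauses by introducing one variable per gate [11].

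Add cliques $Q_0$, $Q_1$, and $C_\lambda$ for both literals $\lambda$ of each variable. Call these cliques *blocks*. Each begins with $M=2(r+s)$ nodes. A *fresh* node of a block is a new node added to that clique for one use only.

To install a *rule* $B\to B_1\vee\dots\vee B_i$ with $i\le3$, take $M$ fresh nodes of $B$. Join each to its own $r$ fresh nodes of $B_1\cup\dots\cup B_i$, with at least one in each of these blocks. Install
$$C_\lambda\to Q_0\vee Q_1,\qquad Q_\sigma\to C_\lambda\vee C_{\bar\lambda},\qquad Q_1\to\bigvee_{\lambda\in c}C_\lambda$$
for all literals $\lambda$, both $\sigma$, and all clauses $c$. Join each selector to $M$ fresh nodes in the block of its positive literal. Finally, add to $Q_0$:

- $M$ *guards*, each joined to $F$ fresh nodes of $Q_1$;
- $f$ *decoys*, each joined to $r$ fresh nodes of $Q_1$;
- $M$ *monitors*, each joined to all of $K$ and to $F-1$ fresh nodes of $Q_1$.

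The number of nodes outside $K$ is at most some $L=O(m\log n)$ that does not depend on $N$. Take $N=n-L$, and enlarge $Q_1$ until there are exactly $n$ nodes.

*(Robustness)* Suppose that there is a split. By Lemma 1, each of its sets owns a block, and a sheltered node of $S_\sigma$ that lies in a block lies in one owned by $S_\sigma$.

Suppose that $S_\sigma$ owns the left side $B$ of a rule. Of the rule's $M$ nodes in $B$, at most $F$ lie outside $S_\sigma$. At most $f$ are exposed or have an exposed node among their $r$ fresh neighbors. Any remaining one shows that $S_\sigma$ owns a block on the right side.

After renaming, therefore, $S_\sigma$ owns $Q_\sigma$, and the literals whose blocks $S_1$ owns form a satisfying assignment. Let $(j,u,v)$ be the corresponding request.

The same count gives a sheltered guard in $S_0$ whose $F$ neighbors in $Q_1$ all lie outside $S_0$. Hence $Q_0\subseteq S_0$. Each decoy is then exposed or has an exposed neighbor in $Q_1$. This accounts for all $f$ exposed nodes.

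It follows in turn that the selected selectors, then $u$, and then $v$ lie outside $S_0$. A monitor now has $(F-1)+2=r$ neighbors outside $S_0$, so it is exposed. This is a contradiction.

*(Criticality)* Take a request $(j,u,v)$ and a satisfying assignment for it. Let $S_1$ consist of $Q_1$ and the blocks of true literals. Let $S_0$ contain all other nodes except $u$ and the selected selectors.

Both sets obey the rules, so each node on the left side of a rule has at most $F$ neighbors outside its set. The same bound holds for guards, monitors and $K\setminus\{u,v\}$. Unselected selectors, and the remaining block nodes other than decoys, have at most one such neighbor. Only the $f$ decoys and $v$ remain, and $v$ has exactly $r$ outside neighbors, including $u$. Deleting $uv$ produces a split. ∎

## IV. EXTREMAL RESULTS

### A. Minimum Degree

We first show that a large minimum degree limits the number of critical edges.

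**Lemma 5.** For large $n$, a robust graph $G$ with minimum degree $\delta\ge n^{0.9}$ has at most $2^{O(n/\delta)}$ critical edges.

*Proof.* Put $q=\lceil n/\delta\rceil$, $\theta=\delta/(4q)$ and $h=32(r+f)q^2$. Call two distinct nodes *close* if they have at least $\theta$ common neighbors. Any $2q$ nodes include a close pair. Otherwise their neighborhoods would cover at least $2q\delta-\binom{2q}2\theta>n$ nodes.

Choose disjoint sets $R_1,\dots,R_{h+1}$ in succession, each maximal among the unused nodes subject to containing no close pair. Let $R$ be their union. For each $v\notin R$ and each $j$, fix a node $\pi_j(v)\in R_j$ close to $v$.

Let $e$ be critical, and let $(S_0,S_1)$ be a split of $G-e$. We show that $e$ can be specified by a short sequence of choices. The terms exposed and sheltered refer to $G-e$, and all other notions refer to $G$.

*Step 1: approximating the split.* Consider the three classes $S_0$, $S_1$ and $V\setminus(S_0\cup S_1)$. At most $2(r+f)n$ edges join different classes. Call a node *heavy* if it is incident with at least $\theta/2$ of them. There are at most $h$ heavy nodes. Two close nodes that are not heavy lie in the same class.

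Some $R_j$ contains no heavy node. Specify $j$ and the classes of the nodes of $R_j$, in at most $(h+1)9^q$ ways. This determines the disjoint sets
$$B_\sigma=\{v\notin R:\pi_j(v)\in S_\sigma\}.$$
The set $B_\sigma$ differs from $S_\sigma$ in at most $h+|R|=O(q^3)=o(\delta)$ nodes.

Let $A_\sigma$ be the set of nodes with more than half their neighbors in $B_\sigma$. Then $A_0$ and $A_1$ are disjoint. Moreover:

- $A_\sigma$ contains all sheltered nodes of $S_\sigma$, of which there are at least $\delta-r-f>h$;
- every node of $A_\sigma\setminus S_\sigma$ is heavy, so $|A_\sigma\setminus S_\sigma|\le h$.

*Step 2: locating the edge.* We maintain sets $Y_\sigma$ of exposed nodes of $S_\sigma$, initially empty. Put $Y=Y_0\cup Y_1$, and form the disjoint sets $W_\sigma=(A_\sigma\setminus Y)\cup Y_\sigma$.

From each $W_\sigma$, repeatedly delete a node outside $Y_\sigma$ that has at least $r$ neighbors outside the current set, and record $r$ such edges. Make all these choices by a fixed rule. If both sets retained a node outside $Y$, they would form a split of $G$. So for some $\sigma$, which we take to be least, all of $A_\sigma\setminus Y$ is deleted.

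At least one of the first $h+1$ deleted nodes lies in $S_\sigma$. Let $v$ be the earliest. One of the following holds.

1. The node $v$ is exposed. We add it to $Y_\sigma$.
2. A recorded neighbor of $v$ lies in $S_\sigma$. It was not deleted before $v$, so it was not in the initial $W_\sigma$. It is therefore exposed and outside $Y_\sigma$, and we add it to $Y_\sigma$.
3. The node $v$ is sheltered and all $r$ recorded edges leave $S_\sigma$. Then one of them is $e$.

In the first two cases we repeat Step 2. There are at most $f+1=s$ rounds. Each has at most $(h+1)(2r+1)$ possible outcomes, from a list determined by the earlier choices. The number of critical edges is thus at most
$$(h+1)\,9^q\,\big((h+1)(2r+1)\big)^s=2^{O(q)}.\qquad∎$$

**Theorem 1.** For fixed $r\ge2$ and $s\ge1$, the largest minimum degree of a minimally $(r,s)$-robust undirected graph on $n$ nodes is $\Theta(n/\log n)$.

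*Proof.* *(Upper bound)* We may assume that $\delta\ge n^{0.9}$. All edges are critical, so Lemma 5 gives $n\delta/2\le2^{O(n/\delta)}$. Hence $\delta=O(n/\log n)$.

*(Lower bound)* By Lemmas 2 and 3, every minimally robust spanning subgraph of $G_k$ has minimum degree at least $D/2=\Omega(2^k/k)$. It remains to reach every large order $n$.

Choose $k$ so that $n$ exceeds the order of $G_k$ by at least $2^k$ and by $O(2^k)$. Add a bounded number of layers to one circuit $(\sigma,p,a)$. Each new layer has one gate, with arguments $g(w)$ and the start, for each $w$ in a complete binary prefix code of depth at most $k$. Such a code can have any size from $2$ to $2^k$. Give each new layer three new bases of size $D$, added to $P(\sigma,p,a)$.

Each gate has $3F$ nodes, so the code sizes can be chosen to leave a deficit smaller than $3F$. Add the missing nodes to one of the new bases.

The number of targets grows by $O(D)$ and stays below $20kD$, so pointers can be assigned as before. Each new layer has exactly one active gate when its circuit runs, and each of its gates is active for some $y_p$. The proofs of Lemmas 2 and 3 therefore apply unchanged. ∎

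### B. Number of Links

**Theorem 2.** Fix $r\ge2$ and $s\ge1$. Let $\nu(n)$ be the least number of nonadjacent pairs in a minimally $(r,s)$-robust undirected graph on $n$ nodes. There are constants $c,C>0$ such that, for large $n$,
$$c\,n^{1+1/(r-1)}\le\nu(n)\le C\,n^{1+1/(r-1)}\log n.$$

*Proof.* *(Upper bound)* This is trivial for $r=2$. For $r\ge3$, take a minimally robust spanning subgraph of the graph in Lemma 4.

*(Lower bound)* Let $G$ be minimally robust, with $\nu$ nonadjacent pairs, and put $d=4\nu/n$. We may assume that $d\le n/(10r)$, since otherwise $\nu=\Omega(n^2)$. Let $K$ be the set of nodes with at most $d$ non-neighbors. Then $|K|\ge n/2$, and $K$ spans at least $n^2/16$ edges.

Let $e$ be an edge within $K$. A split of $G-e$ is not a split of $G$. So one of its sets $S$ contains one end $v$ of $e$ but not the other end $u$, and $v$ has exactly $r$ neighbors outside $S$ in $G$. Let $Y$ be the set of these neighbors, and orient $e$ from $u$ to $v$. In $G$ we have $|X(S)|\le s$ and $|V\setminus S|\le d+r$.

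If $K\setminus S$ contained $r$ nodes, at least $n-d-r-rd>s$ nodes of $S$ would be adjacent to all of them. This is impossible, so $|K\setminus S|\le F$. Every common neighbor of $Y$ in $S$ lies in $X(S)$. Hence $Y$ has at most $b=s+F$ common neighbors in $K$, and $v$ is one of them.

Fix $u$. We count the possible $v$ by growing a subset $Y'$ of $Y$, starting from $\{u\}$. If $Y'$ has at most $b$ common neighbors in $K$, then $v$ is among them and we stop. Otherwise, choose $b+1$ of them by a fixed rule. One of these is not a common neighbor of $Y$, so it is equal or nonadjacent to some node of $Y\setminus Y'$. That node is one of at most $(b+1)(d+1)$ candidates, and we add it to $Y'$.

At most $F$ additions occur, so $u$ has out-degree at most $b\big((b+1)(d+1)\big)^F$. Summing over $u$ gives $n^2/16=O(n(d+1)^F)$. Therefore $d=\Omega(n^{1/F})$ and $\nu=\Omega(n^{1+1/F})$. ∎

### C. Resilient Consensus

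Consider the discrete-time $F$-total malicious model of [1]. Each node sends its current value to its neighbors. At most $F$ nodes are malicious, and each of them sends an arbitrary value, the same to all its neighbors. *Resilient asymptotic consensus* requires the normal values to converge to a common limit while remaining in the interval spanned by the normal initial values.

By [1, Theorem 3], ARC-P with parameter $F$ achieves this on a fixed network if and only if the network is $(F+1,F+1)$-robust. Call an undirected network *$F$-critical* if ARC-P has this guarantee on it, but loses it when any one link is deleted.

**Corollary 1.** Fix $F\ge1$. Among $F$-critical networks on $n$ nodes, the largest minimum degree is $\Theta(n/\log n)$, and the least number of absent links is $n^{1+1/F+o(1)}$. Once any link of such a network is deleted, no deterministic rule that communicates only current values achieves resilient asymptotic consensus. This holds even if the nodes have memory and know the topology.

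*Proof.* The first assertion is Theorems 1 and 2 with $r=s=F+1$.

For the rest we use a standard indistinguishability argument (compare [12]). Take a split of the graph with the link deleted. Give $S_1$ the initial value 1 and all other nodes the value 0. Let the exposed nodes be malicious and hold their values.

Suppose that all nodes of $S_\sigma$ have held the value $\sigma$ up to time $t$, and let $v\in S_\sigma$ be sheltered. Its observations also arise in an execution in which its at most $F$ neighbors outside $S_\sigma$ are malicious and all normal nodes start at $\sigma$. In that execution $v$ must keep the value $\sigma$ at time $t+1$, so it does here too. By induction, both sets keep their values forever. ∎

## V. DISCUSSION

Robustness characterizes local filtering much as connectivity characterizes algorithms that relay information. Table I shows how differently their minimal graphs behave. For example, with two malicious nodes, a network can lack only $O(n^{3/2}\log n)$ of its possible links and still need every link that it has.

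**Table I.** Edge-minimal undirected graphs, for fixed parameters and large $n$.

| Property | Largest minimum degree | Largest number of links |
|---|---|---|
| $k$-connected | $k$ [3] | at most $kn$ [4] |
| $(r,s)$-robust, grown from a fixed seed as in [1] | at most $r+s-1$ | $O(n)$ |
| $(r,s)$-robust, $r\ge2$ (this paper) | $\Theta(n/\log n)$ | $\binom n2-n^{1+1/(r-1)+o(1)}$ |

The upper bounds also give guarantees to a designer. A robust network whose minimum degree exceeds a suitable constant times $n/\log n$ always has a dispensable link. If its minimum degree is at least $\varepsilon n$, Lemma 5 bounds the number of critical links in terms of $r$, $s$ and $\varepsilon$ alone.

We have not determined the constant in Theorem 1, or whether any logarithmic factor is needed in Theorem 2 when $r\ge3$. We also leave open the corresponding questions for directed networks and for parameters that grow with $n$.
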